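# Exact Minimax Rates and a Parity Law for Autoregressive Order Determination in Rough Partially Linear Models with Markov Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the autoregressive errors of a partially linear model can be learned when the nonparametric component is rough. That component is $s$-Hölder on $[0,1]^d$ with $s<\min(1,d/4)$. Its argument is a mixing first-order Markov chain with an unknown bounded transition density and a marginal density bounded below. The errors are independent of the covariates and have order at most a fixed $q$. Under moment, stability and nondegeneracy conditions, the minimax rate for the error autocovariance at lag $k$, $1\le k\le q$, is
$$r_{n,k}=n^{-3s/(2s+d)}(\log n)^{-(2s+kd)/(4s+2d)}.$$
The detection boundary for deciding whether the order equals $q$ is $r_{n,1}$ for odd $q$ and the smaller $r_{n,2}$ for even $q$. Upper and lower bounds match up to constants. The lower bounds hold even with Gaussian errors, a uniform marginal design and a transition density arbitrarily close to one.

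AMS 2020 classifications: primary 62M10; secondary 62G08, 62C20.

Key words and phrases: Partially linear model; Order determination; Minimax lower bound; Markov design.

## 1 Introduction

In time series regression, serial correlation in the response may come from the errors or from the covariates. Fitting a model for the errors requires separating the two sources. We study this task for the partially linear model of Engle *et al.* (1986),
$$y_t=\mathbf X_t^T\boldsymbol\beta+g(z_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
where $\mathbf X_t\in\mathbb R^p$, $z_t\in[0,1]^d$, the function $g$ is unknown, and
$$\varepsilon_t=\gamma_1\varepsilon_{t-1}+\cdots+\gamma_q\varepsilon_{t-q}+\eta_t.\tag{1.2}$$
Write $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_q)^T$, $\sigma^2=E\eta_t^2$ and $\xi_k=E\varepsilon_t\varepsilon_{t+k}$.

Building on Wang, Li and Tsai (2007), Li, Li and You (2014) use a SCAD penalty to obtain root-$n$ estimation of $\boldsymbol\gamma$ and consistent order determination. They take $z_t$ scalar and $g$ twice differentiable. We ask what can be achieved with much less smoothness. If the $z_t$ are independent, $g(z_t)$ contributes nothing to the autocovariances at nonzero lags, however rough $g$ is. If they are dependent, a rough $g$ can imitate an autoregression.

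Difference-based estimators of error autocovariances for ordered designs were developed by Hall and Van Keilegom (2003) and Tecuapetla-Gómez and Munk (2017). The closest minimax results known to us concern the error variance with independent observations. For $s<\min(1,d/4)$, the rate is $n^{-2s/d}$ on a regular grid (Wang *et al.*, 2008; Cai, Levine and Wang, 2009). It is $n^{-4s/(4s+d)}$ under a random design (Robins *et al.*, 2008; Shen *et al.*, 2020; Aronow and Lopatto, 2026). For $s>1$, see Aronow and Lopatto (2026) and Dobriban *et al.* (2026). None of these variance problems involves an unknown transition law of the design.

We obtain exact rates when the design is a first-order Markov chain, $0<s<\min(1,d/4)$, and the assumptions of Section 3 hold. Put
$$r_{n,k}=(n^3\log n)^{-s/(2s+d)}\,\omega_n^k,\qquad \omega_n=(\log n)^{-d/(4s+2d)}.\tag{1.3}$$
There are three findings.

1. The minimax rate for $\boldsymbol\gamma$ is $r_{n,1}$. Its exponent $3s/(2s+d)$ lies strictly between the two variance exponents above.
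2. The minimax rate for $\xi_k$, $1\le k\le q$, is $r_{n,k}$. Each further lag is easier by exactly the factor $\omega_n$.
3. Among autoregressions of order at most $q$, the boundary for detecting $\gamma_q\ne0$ is $r_{n,1}$ for odd $q$ and $r_{n,2}$ for even $q$.

Several tools are borrowed. Close pairs and hyperbolic truncation of higher-order U-statistics appear in Robins *et al.* (2008). The use of separate subsamples for the two factors of a product follows Newey and Robins (2018). Gaussian moment matching in lower bounds follows Wang *et al.* (2008) and Shen *et al.* (2020), and Aronow and Lopatto (2026) randomize the design and the regression function jointly. Lemma 1 adapts the complex products of Salem and Zygmund (1947). Lemma 3 uses a determinant argument familiar from Lai and Wei (1982).

Section 2 defines the estimators and Section 3 states the results. Section 4 constructs the least favourable models, and Section 5 concludes. The proofs are in the Appendix.

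## 2 Multiscale Difference Estimation

Let $\mathcal C_j$ be the partition of $[0,1]^d$ into $N_j=2^{jd}$ dyadic cubes. Let $c_j(z)$ be the cube containing $z$, and put
$$\chi_j(z,z')=N_j\mathbf 1\{c_j(z)=c_j(z')\}.$$
Fix a lag $k\ge1$. Let $j_0$ and $J$ be the smallest integers with
$$N_{j_0}\ge n\log n,\qquad N_J^{1+2s/d}\ge n^3(\log n)^{1-k}.$$
Put $j_1=J-j_0$ and $\nu=3s/(2s+d)-2s/d>0$. Then
$$r_{n,k}\asymp\frac{2^{-sJ}}{(\log n)^{k/2}}\asymp\Big(\frac{N_J}{n^3\log n}\Big)^{1/2}\asymp\frac{N_{j_1}^{1/2}}n,\qquad 2^{-s(j_1-j_0)}=n^{-\nu+o(1)}.\tag{2.1}$$
Let $L=\lfloor\nu\log_2n/(6d)\rfloor$ and $\mathcal L=\{j_0+L+1,\dots,j_0+2L\}$. For large $n$ and $l\in\mathcal L$, both $l$ and $J-l$ lie in $[j_0+L,\,j_1-L]$.

With $m=\lfloor n/14\rfloor$, define separated blocks $I_i=\{(2i-2)m+1,\dots,(2i-1)m\}$ for $i=1,\dots,7$. We write "av" for an average over the indicated indices. Undefined ratios are set to zero, and minimizers are chosen measurably.

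*The linear part and the variance.* Averaging over $(t,u)\in I_1\times I_2$, let $\widehat{\boldsymbol\beta}$ minimize
$$\operatorname{av}\chi_{j_1}(z_t,z_u)\{y_t-y_u-(\mathbf X_t-\mathbf X_u)^T\boldsymbol\beta\}^2.$$
Put $\tilde y_t=y_t-\mathbf X_t^T\widehat{\boldsymbol\beta}$ and
$$\widehat\xi_{0,k}=\frac{\operatorname{av}\chi_{j_1}(z_t,z_u)(\tilde y_t-\tilde y_u)^2}{2\operatorname{av}\chi_{j_1}(z_t,z_u)}.\tag{2.2}$$

*The weights.* We next look for combinations of resolutions whose approximation errors are nearly annihilated by $k$ steps of the chain. For $l,l'\in\mathcal L$, averaging over $(t,t',v,v')\in I_1\times I_2\times I_3\times I_4$, put
$$\widehat G_{ll'}=2^{s(l+l')}\operatorname{av}\big[\chi_{j_1}(z_t,z_{t'})\chi_l(z_{t+k},z_v)\chi_{l'}(z_{t'+k},z_{v'})(\tilde y_{t+k}-\tilde y_v)(\tilde y_{t'+k}-\tilde y_{v'})\big].\tag{2.3}$$
Let $c_0=(2^s-1)/(2C_0^4)$, with $C_0$ as in Section 3. Call $\boldsymbol\alpha\in\mathbb R^{\mathcal L}$ *$l$-admissible* if
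$$\alpha_l=1,\qquad \alpha_{l'}=0\ \text{ for } l'>l,\qquad \sum_{l'<l}\alpha_{l'}^2\le c_0^2.$$
Let $\boldsymbol\alpha_l=(\alpha_{ll'})_{l'}$ minimize $\boldsymbol\alpha^T\widehat G\boldsymbol\alpha$ over such vectors. Let $\mathcal S$ consist of the $\lceil L/2\rceil$ indices $l$ with the smallest minima.

*The autocovariance.* For $(t,u,v)\in I_5\times I_6\times I_7$, put
$$w=\frac1L\sum_{l\in\mathcal S}\ \sum_{l'\in\mathcal L,\,l'\le l}2^{-s(l-l')}\alpha_{ll'}\,\chi_{J-l}(z_t,z_u)\chi_{l'}(z_{t+k},z_v),$$
$$\widehat\xi_k=\frac{\operatorname{av}\,w\,(\tilde y_t-\tilde y_u)(\tilde y_{t+k}-\tilde y_v)}{\operatorname{av}\,w}.\tag{2.4}$$

*The autoregression.* Let $(\widehat{\boldsymbol\gamma},\widehat\sigma^2)$ minimize
$$\max\Big\{\frac{|\widehat\xi_{0,2}-\xi_0(\boldsymbol\gamma,\sigma^2)|}{r_{n,2}},\ \max_{1\le k\le3q}\frac{|\widehat\xi_k-\xi_k(\boldsymbol\gamma,\sigma^2)|}{r_{n,k}}\Big\}\tag{2.5}$$
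over the compact set $\Theta$ of Assumption 2.

## 3 Minimax Rates and Order Determination

Fix $p,q,d\ge1$, $0<s<\min(1,d/4)$ and $C_0\ge\max(4,p^2)$. Let $\mathcal P$ be the class of models (1.1)–(1.2) satisfying the following conditions.

**Assumption 1.** The sequence $\{(\mathbf X_t,z_t)\}$ is strictly stationary and independent of $\{\varepsilon_t\}$. Its $\beta$-mixing and $\rho$-mixing coefficients at lag $h$ are at most $C_0h^{-2}$.

**Assumption 2.** The errors are stationary, and the $\eta_t$ are i.i.d. with mean zero and $E\eta_t^4\le C_0$. With $\gamma(\zeta)=1-\sum_j\gamma_j\zeta^j$, the pair $(\boldsymbol\gamma,\sigma^2)$ lies in
$$\Theta=\Big\{\min_{|\zeta|\le1}|\gamma(\zeta)|\ge C_0^{-1},\ \ C_0^{-1}\le\sigma^2\le C_0\Big\}.$$

**Assumption 3.** $\|g\|_s:=\sup|g|+\sup_{z\ne z'}|g(z)-g(z')|/\|z-z'\|^s\le C_0$.

**Assumption 4.** The sequence $\{z_t\}$ is a first-order Markov chain. Its marginal density $f$ is at least $C_0^{-1}$, and the density of $(z_t,z_{t+1})$ is at most $C_0$.

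**Assumption 5.** $E(\|\mathbf X_t\|^4\mid\{z_u\})\le C_0$ and $\operatorname{Var}(\mathbf X_t\mid z_t)\ge C_0^{-1}\mathbf I$.

No smoothness is required of $f$, the transition density or $E(\mathbf X_t\mid z_t)$. All $O_p$ statements are uniform over $\mathcal P$.

**Theorem 1** *Under Assumptions 1 to 5, for every fixed $k\ge1$,*
$$\widehat\xi_k-\xi_k=O_p(r_{n,k}),\qquad \widehat\xi_{0,k}-\xi_0=O_p(r_{n,k}).$$

The next theorem shows that an autoregression of order $q_0$ can be confused with one of order $2q_0+k$.

**Theorem 2** *Let $0<s<\min(1,d/4)$. Fix $k\ge1$, $\epsilon\in(0,1/2)$ and a causal Gaussian autoregression $\{\varepsilon_t\}$ of exact order $q_0\ge0$. There is $c_*>0$ for which the following holds. For all large $n$ there are a causal Gaussian autoregression $\{\varepsilon'_t\}$ of exact order $2q_0+k$, and two priors on the pair consisting of $g$ and the design law, such that:*

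(i) *The spectral density of $\{\varepsilon'_t\}$ converges uniformly to that of $\{\varepsilon_t\}$, while*
$$\gamma'_{2q_0+k}\ge c_*r_{n,k},\qquad \xi'_k-\xi_k\ge c_*r_{n,k}.$$

(ii) *Under both priors $\|g\|_s\le\epsilon$, and $\{z_t\}$ is a stationary Markov chain with uniform marginal and transition density in $[1-\epsilon,1+\epsilon]$.*

(iii) *The law of $(z_t,g(z_t)+\varepsilon_t)_{t\le n}$ under the first prior and the law of $(z_t,g(z_t)+\varepsilon'_t)_{t\le n}$ under the second are within total variation distance $\epsilon$.*

We call $r_n$ the *minimax rate* for a parameter if two conditions hold. Some estimator has error $O_p(r_n)$. Moreover, for some $c_*>0$ and all large $n$, every estimator has error at least $c_*r_n$ with probability at least $1/3$ under some member of $\mathcal P$. Put
$$r_n^*=\begin{cases}r_{n,1},&q\text{ odd},\\ r_{n,2},&q\text{ even}.\end{cases}$$

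**Theorem 3** *The following statements hold over $\mathcal P$.*

(i) *The minimax rate for $\xi_k$, $1\le k\le q$, is $r_{n,k}$.*

(ii) *The minimax rates for $\boldsymbol\gamma$ and for $\gamma_q$ are $r_{n,1}$ and $r_n^*$, respectively. Both are attained by (2.5).*

(iii) *Consider testing $\gamma_q=0$ against $|\gamma_q|\ge a_n$. If $a_n/r_n^*\to\infty$, both maximal error probabilities of the test $|\widehat\gamma_q|>a_n/2$ tend to zero. If $a_n/r_n^*\to0$, the sum of the two maximal error probabilities is at least $1-o(1)$ for every test.*

**Remark 1** *The lower bounds cover every procedure, including SCAD with any choice of tuning parameters. The root-$n$ rate of Li, Li and You (2014) therefore cannot hold uniformly over our class. Their theorems assume two derivatives and are not contradicted.*

**Remark 2** *The parity has an algebraic source. Let $\psi$ be the reciprocal spectral density of an autoregression of order $q_0$. Perturbing $1/\psi$ by $\delta\cos k\lambda$ changes $\psi$, to first order, by $-\delta\psi^2\cos k\lambda$. This has degree $2q_0+k$. The hardest perturbation has $k=1$, and it can only create an odd order.*

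## 4 Least Favourable Models

We now construct the objects in Theorem 2. Keep $j_0,j_1,J$ from Section 2, and let $j_2$ be the smallest integer with $N_{j_2}\ge n^2\log n$. Put $K=\lceil d/s\rceil$ and $K'=K(k+q_0)$. Two small constants $\tau,a\in(0,1)$ will be chosen, in that order.

*A staircase of resolutions.* Define a set of links and their signs by
$$\mathcal E=\{e=(j,l):j,l\ge j_0,\ j+l\in\{J-1,J\}\},\qquad \operatorname{sg}(e)=(-1)^{J-j-l}.$$
The signs sum to zero along each row $j<j_1$ and each column $l<j_1$. They sum to one along row $j_1$, along column $j_1$, and in total. This cancellation will hide the perturbation from close pairs of design points. Put
$$M=|\mathcal E|\asymp\log n,\qquad\rho=(\tau/\sqrt M)^k,\qquad\delta=2a^22^{-sJ}\rho\asymp a^2r_{n,k}.\tag{4.1}$$

*The second error process.* On $|\zeta|=1$ let $\psi=|\gamma(\zeta)|^2/\sigma^2$, so that $1/\psi=\sum_h\xi_h\zeta^h$. Set
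$$\Delta=\delta(\zeta^k+\zeta^{-k})+\delta_0,\qquad\psi'=\psi-\Delta\psi^2.$$
Then
$$1/\psi'-1/\psi=\sum_{i\ge1}\Delta^i\psi^{i-1}.\tag{4.2}$$
The constant Fourier coefficient of (4.2) is $\delta_0+O(\delta^2+\delta_0^2)$. By the intermediate value theorem it vanishes for some $\delta_0=O(\delta^2)$, which we fix. Let $\{\varepsilon'_t\}$ be the centred Gaussian process with $\sum_h\xi'_h\zeta^h=1/\psi'$.

The first $K$ terms of (4.2) have degree at most $K'$. Hence $\xi_0'=\xi_0$ and, for $h\ge1$,
$$\xi'_h-\xi_h=\delta\mathbf 1\{h=k\}+b_h,\qquad|b_h|\le C\delta^2,\qquad\sum_{h>K'}b_h^2\le C\delta^{2K+2}=o(1/n).\tag{4.3}$$

*A bounded coupling.* Let $\mu$ be the Gauss–Hermite probability measure with $K+1$ atoms. Its moments agree with those of $N(0,1)$ through order $2K+1$. The normalized Hermite polynomials $H_0,\dots,H_K$ are therefore an orthonormal basis of $L^2(\mu)$. For a multi-index $\mathbf i$, write $H_{\mathbf i}$ for the tensor product and $|\mathbf i|$ for its total degree.

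**Lemma 1** *For every $M\ge1$ and $\tau\in(0,1)$ there is a real kernel*
$$\Lambda_M(x,x')=\sum_{\mathbf i\in\{0,\dots,K\}^M}\ell_{\mathbf i}H_{\mathbf i}(x)H_{\mathbf i}(x')$$
*with $\ell_{\mathbf i}=(\tau/\sqrt M)^{|\mathbf i|}$ for $|\mathbf i|\le K$, such that $|\Lambda_M-1|\le C_K\tau$ on the support of $\mu^{\otimes2M}$. The constant $C_K$ depends only on $K$.*

*The design.* Let $\theta$ be the following finite collection of independent labels, each with law $\mu$:

- $A_{e,c}$ for $c\in\mathcal C_j$ and $B_{e,c}$ for $c\in\mathcal C_l$, where $e=(j,l)\in\mathcal E$;
- relay labels $R_{i,e,c}$ for $1\le i<k$, $e\in\mathcal E$ and $c\in\mathcal C_{j_2}$;
- $D_{h,c}$ for $0\le h\le K'$ and $c\in\mathcal C_{j_2}$.

Write $\pi$ for the law of $\theta$. A point $z$ reads the labels of the cubes containing it:
$$\mathbf R_0(z)=(A_{e,c_j(z)})_e,\quad \mathbf R_i(z)=(R_{i,e,c_{j_2}(z)})_e,\quad\mathbf R_k(z)=(B_{e,c_l(z)})_e,\quad D_h(z)=D_{h,c_{j_2}(z)}.$$
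Define
$$1+F(z,z')=\prod_{i=1}^k\Lambda_M\{\mathbf R_{i-1}(z),\mathbf R_i(z')\}\prod_{h=1}^{K'}\Lambda_1\{D_{h-1}(z),D_h(z')\}.\tag{4.4}$$
Choose $\tau$ so small that every factor is positive and $|F|\le\epsilon/6$. Let
$$F_1(z)=\int F(z,z')\,dz',\qquad F_2(z')=\int F(z,z')\,dz,\qquad \bar F=\iint F.$$
Given $\theta$, the design is the stationary chain with uniform marginal and doubly stochastic transition density
$$p_\theta(z,z')=1+F(z,z')-F_1(z)-F_2(z')+\bar F\in[1-\epsilon,1+\epsilon].$$

*The regression functions.* For $c\in\mathcal C_j$ let $\phi_c(z)=\{1-2^j\operatorname{dist}_\infty(z,c)\}_+$, which equals one on $c$. Put
$$U=a\sum_{e=(j,l)}2^{-sj}\sum_{c\in\mathcal C_j}A_{e,c}\phi_c+\delta\sum_{c\in\mathcal C_{j_2}}D_{0,c}\phi_c,$$
$$V=a\sum_{e=(j,l)}\operatorname{sg}(e)2^{-s(J-j)}\sum_{c\in\mathcal C_l}B_{e,c}\phi_c+\sum_{h=1}^{K'}\frac{b_h}{2\delta\tau^h}\sum_{c\in\mathcal C_{j_2}}D_{h,c}\phi_c.$$
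The first prior takes $g=U+V$ and the second takes $g=U-V$. The labels $A$ and $B$ imitate the term $\delta$ in (4.3), and the labels $D$ imitate the terms $b_h$.

## 5 Concluding Remarks

For rough regression functions and first-order Markov designs, we have found the exact rates for the error autocovariances, the autoregressive coefficient vector and the test of the maximal order. The gain with the lag arises because the $k$th power of a Hilbert–Schmidt operator has increasingly summable singular values. The parity law combines this gain with the recursion satisfied by autoregressive autocovariances.

The estimators use $s$ and $C_0$. Their purpose is to show that the lower bounds are sharp, and we make no claim about their finite sample performance. We have not treated adaptation to $s$, sharp constants, or the range $1\le s<d/4$, which occurs for $d\ge5$.

## Appendix: Proofs

Throughout, $n$ is large and $C$ denotes constants not depending on $n$. In A.1 and A.2, $r=r_{n,k}$.

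### A.1 Proof of Theorem 1

Assumption 4 implies that $f\le C_0$ and that $(z_t,z_{t+k})$ has density at most $C$.

We first make the blocks independent. Extend each block by $k$ steps to the right. By $\beta$-mixing, the joint law of the covariates on the seven blocks is within total variation $O(n^{-2})$ of the product of its marginals. We may therefore work under the product law.

The moving average coefficients of $\varepsilon_t$ decay geometrically, uniformly over $\Theta$. In each block, replace the innovations dated up to the end of the preceding block by independent copies. The errors change by $O_p(e^{-n/C})$ in maximum norm. This is negligible because all weights are polynomially bounded. When analysing (2.4), we make this replacement only in $I_5,I_6,I_7$, which are then independent of $\mathcal S$ and the $\boldsymbol\alpha_l$.

Consider averages with one index $t_i$ in each of at most four blocks. For a function $w$ of the pairs $(z_{t_i},z_{t_i+k})$, put
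$$\mathcal V(w)=\sum_{S\ne\emptyset}n^{-|S|}E\{E(|w|\mid S)^2\}.$$
Here $S$ runs over subsets of the blocks involved, and conditioning on $S$ means conditioning on the pairs in those blocks.

**Lemma 2** *Let $T=\operatorname{av}\,w\varphi\prod_iY_{i,t_i}$. Suppose that $\varphi$ is a function of the covariates at the times $t_i,t_i+k$, bounded by $C(1+\sum\|\mathbf X\|^2)$ with the sum over those times. Suppose that each $Y_{i,t}$ is one of*
$$1,\quad\varepsilon_t,\quad\varepsilon_{t+k},\quad\varepsilon_t^2-\xi_0,\quad\varepsilon_t\varepsilon_{t+k}-\xi_k.$$
*Then $\operatorname{Var}T\le C\mathcal V(w)$, and $ET=0$ unless every $Y_i$ equals one.*

*Proof.* Within one block, let $\Psi_t$ be a fixed function of the covariates at $t$ and $t+k$. Then
$$\operatorname{Var}(\operatorname{av}\Psi_tY_t)\le Cn^{-1}E\Psi_t^2.$$
For $Y=1$ this follows from $\rho$-mixing. Otherwise $Y$ is centred, is independent of $\Psi$, and has absolutely summable autocovariances.

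Let $E_i$ integrate out block $i$. Then
$$T-ET=\sum_{S\ne\emptyset}\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\,T.$$
Apply the one-block inequality successively to the blocks in $S$, conditionally on the others. Assumption 5 removes $\varphi$ at the cost of a constant. The assertion on $ET$ follows from independence. ∎

**Step 1: the linear part and the variance.** By (2.1),
$$\mathcal V(\chi_{j_1})\le C(n^{-1}+N_{j_1}n^{-2})\le Cr^2.$$
The matrix $\operatorname{av}\chi_{j_1}(\mathbf X_t-\mathbf X_u)(\mathbf X_t-\mathbf X_u)^T$ has mean at least $C_0^{-2}\mathbf I$ and fluctuation $O_p(r)$. On the pairs used, $|g(z_t)-g(z_u)|\le C2^{-sj_1}$. The normal equations and Lemma 2 give
$$\mathbf b:=\widehat{\boldsymbol\beta}-\boldsymbol\beta=O_p(2^{-sj_1}+r)=O_p(2^{-sj_1}).$$
Expand $\tilde y_t=g(z_t)+\varepsilon_t-\mathbf X_t^T\mathbf b$ in (2.2), taking $\mathbf b$ outside the averages. This gives
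$$\widehat\xi_{0,k}-\xi_0=O_p(r+2^{-2sj_1})=O_p(r).$$

**Step 2: good weights exist.** Work in $L^2(f)$, and let $P$ be the transition operator. Put
$$f_j(z)=\int\chi_j(z,z')f(z')\,dz',\qquad g_j(z)=2^{sj}\int\chi_j(z,z')\{g(z)-g(z')\}f(z')\,dz'.$$
Then $C_0^{-1}\le f_j\le C_0$ and $|g_j|\le C$. By antisymmetry, $g_j$ has $f$-mean zero on each cube of $\mathcal C_j$. For $j'\ge j$, its oscillation on a cube of $\mathcal C_{j'}$ is at most $C2^{-s(j'-j)}$. Hence
$$|\langle g_j,g_{j'}\rangle|\le C2^{-s|j-j'|},$$
so the map $\boldsymbol\alpha\mapsto g_{\boldsymbol\alpha}=\sum_{l\in\mathcal L}\alpha_lg_l$ has operator norm at most $C$.

Let $\Pi$ be conditional expectation given the partition $\mathcal C_{j_1}$. Define
$$G_{ll'}=\int f_{j_1}(\Pi P^kg_l)(\Pi P^kg_{l'})f.$$

**Lemma 3** *For at least half of the indices $l\in\mathcal L$, some $l$-admissible $\boldsymbol\alpha$ satisfies $\boldsymbol\alpha^TG\boldsymbol\alpha\le CL^{-k}$.*

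*Proof.* By Assumption 4, the singular values of $P$ satisfy $\sum_i\mathsf s_i(P)^2\le C$. Horn's (1950) inequality states that
$$\prod_{i\le h}\mathsf s_i(AB)\le\prod_{i\le h}\mathsf s_i(A)\mathsf s_i(B)$$
for compact operators $A,B$ and every $h$. Since weak log-majorization implies weak majorization,
$$\sum_i\mathsf s_i(P^k)^{2/k}\le\sum_i\mathsf s_i(P)^2\le C.$$
The $i$th eigenvalue of $G$ is at most $C\mathsf s_i(P^k)^2$. Using $\log(1+x)\le kx^{1/k}$, we obtain
$$\log\det(\mathbf I+G/\lambda)\le C\lambda^{-1/k}\qquad\text{for all }\lambda>0.$$

Let $\kappa_l$ be the minimum of $\boldsymbol\alpha^TG\boldsymbol\alpha+\lambda\sum_{l'<l}\alpha_{l'}^2$ subject to $\alpha_l=1$ and $\alpha_{l'}=0$ for $l'>l$. The numbers $\kappa_l+\lambda$ are the successive Schur complements of $G+\lambda\mathbf I$. Therefore
$$\sum_l\log(1+\kappa_l/\lambda)\le C\lambda^{-1/k}.$$
Take $\lambda=(C_1/L)^k$, with $C_1$ so large that the right side is at most $(L/2)\log(1+c_0^2)$. At least half of the indices then have $\kappa_l\le c_0^2\lambda$. Their minimizers are admissible and satisfy the bound. ∎

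**Step 3: the data find good weights.** Let $w_G$ be the product of the three factors $\chi$ in (2.3). These factors join the four blocks in a path, and each design coordinate occurs in only one factor. Thus $E(w_G\mid S)$ is at most $C$ times the product of the factors with both ends in $S$. There are at most $|S|-1$ such factors, and every $N_j$ involved exceeds $n$. Hence
$$\mathcal V(w_G)\le CN_{j_1}N_lN_{l'}n^{-4}\le C(r\,2^{2dL}\log n)^2.$$

Expand $\tilde y$ in (2.3). The term containing only $g$ has mean $G_{ll'}$. Once $\mathbf b$ is taken outside, every average containing an error is centred. Before multiplication by $2^{s(l+l')}$, the remaining terms are $O_p(\|\mathbf b\|2^{-sj_0}+\|\mathbf b\|^2)$. Therefore
$$\|\widehat G-G\|_F=O_p\big\{L\,2^{2sj_0+4sL}(r\,2^{2dL}\log n+2^{-sJ})\big\}=O_p(n^{-\nu/2}).$$
The last equality uses (2.1) and $(4s+2d)/(6d)<1/2$.

Admissible vectors have norm at most $\sqrt2$. By Lemma 3, with probability tending to one,
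$$\boldsymbol\alpha_l^TG\boldsymbol\alpha_l\le CL^{-k}\quad\text{for all }l\in\mathcal S.\tag{A.1}$$

**Step 4: the final average.** Condition on weights satisfying (A.1). Then
$$|w|\le\sum_{i\ge0}2^{-si}w_i,\qquad w_i=L^{-1}\sum_{l:\ l,\,l-i\in\mathcal L}\chi_{J-l}(z_t,z_u)\chi_{l-i}(z_{t+k},z_v).$$
Since $\int\chi_j(z,z')\chi_{j'}(z,z')\,dz'=N_{\min(j,j')}$,
$$Ew_i^2\le CL^{-2}\sum_{l,l'}N_J2^{-d|l-l'|}\le CN_J/L.$$
For $|S|=2$, $E(|w|\mid S)$ is bounded by $C$, or by $C$ times a convex combination of functions $\chi_j$ with $j\le j_1$. For $|S|=1$ it is bounded by $C$. Thus
$$\mathcal V(w)\le C\{n^{-1}+N_{j_1}n^{-2}+N_J/(Ln^3)\}\le Cr^2.$$

Each product $\chi_j\chi_{l'}$ has mean in $[C_0^{-2},C_0^2]$. The choice of $c_0$ gives $Ew\ge C_0^{-2}/4$. The denominator of (2.4) is therefore bounded away from zero with probability tending to one.

Now expand $\operatorname{av}\,w\{(\tilde y_t-\tilde y_u)(\tilde y_{t+k}-\tilde y_v)-\xi_k\}$. By Lemma 2, the terms containing errors, together with $-\xi_k$, are $O_p(r)$. The terms containing $\mathbf b$ but no error are
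$$O_p(\|\mathbf b\|2^{-s(j_0+L)}+\|\mathbf b\|^2)=o_p(r).$$
The term containing only $g$ has fluctuation $O_p(r)$ and mean
$$2^{-sJ}L^{-1}\sum_{l\in\mathcal S}\langle g_{J-l},P^kg_{\boldsymbol\alpha_l}\rangle.$$
Since $J-l\le j_1-L$, we have $\|g_{J-l}-\Pi g_{J-l}\|\le C2^{-sL}$. Each inner product is thus bounded in absolute value by
$$C\|\Pi P^kg_{\boldsymbol\alpha_l}\|+C2^{-sL}\le C(\boldsymbol\alpha_l^TG\boldsymbol\alpha_l)^{1/2}+C2^{-sL}\le CL^{-k/2}.$$
By (2.1), the mean is $O(r)$. This proves Theorem 1. ∎

### A.2 Proof of Theorem 2

*Proof of Lemma 1.* Put $\zeta_h=h\sqrt{-1}$ for $h=1,\dots,K$. Solve the Vandermonde system $\sum_hv_h\zeta_h^i=\tau^i$, $i=1,\dots,K$. Its solution satisfies $\sum_h|v_h|\le C_K\tau$. Set
$$\Lambda_M(x,x')=1+\operatorname{Re}\sum_{h=1}^Kv_h\Big[\prod_{e=1}^M\Big\{\sum_{i=0}^K(\zeta_h/\sqrt M)^iH_i(x_e)H_i(x'_e)\Big\}-1\Big].$$
Expanding the product gives the stated coefficients. In each brace the linear term is purely imaginary, and the higher terms are $O(1/M)$. Each brace thus has modulus at most $1+C_K/M$, and the product is bounded uniformly in $M$. ∎

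**Parts (i) and (ii).** The trigonometric polynomial $\psi'$ is positive and converges uniformly to $\psi$. It has degree $2q_0+k$ and top coefficient $-\delta\psi_{q_0}^2$, where $\psi_{q_0}\neq0$ is the top coefficient of $\psi$.

By the Fejér–Riesz theorem, $\psi'=|\gamma'(\zeta)|^2/\sigma'^2$ for a causal autoregressive polynomial of that degree. Since $\log\sigma'^2$ is the mean of $-\log\psi'$ on the circle, $\sigma'^2\to\sigma^2$. Comparing top coefficients gives $\gamma'_{2q_0+k}=\sigma'^2\delta\psi_{q_0}^2$. Together with (4.1) and (4.3), this proves (i).

At most $3^d$ of the functions $\phi_c$ at a given level are nonzero at any point. A sum over $\mathcal C_j$ in $U$ or $V$ is therefore bounded by $C$ and has Lipschitz constant at most $C2^j$. For $s<1$ and $x>0$,
$$\sum_j2^{-sj}\min(1,2^jx)\le Cx^s.$$
Hence $\|U\pm V\|_s\le Ca+C\delta2^{sj_2}=Ca+o(1)$. This proves (ii) for small $a$.

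**Part (iii).** Let $Q$ be the joint law of $\theta$ and $\mathbf z=(z_1,\dots,z_n)$. It is the same under both priors. Call two points *$j$-close* if their sup-distance is at most $4\cdot2^{-j}$.

For $j,l\ge j_0$, let $\mathcal G_{j,l}$ be the bipartite multigraph with left vertices $\mathcal C_j$ and right vertices $\mathcal C_l$. Its edge $t$, $1\le t\le n-k$, joins $c_j(z_t)$ to $c_l(z_{t+k})$. Put $\mathcal G=\mathcal G_{j_0,j_0}$. Let $\mathcal A$ be the set of designs with the following properties.

- (E1) No two design points are $j_2$-close. No $z_t$ is $j_0$-close to $z_{t+k}$. There are no $t\ne t'$ for which both $(z_t,z_{t'})$ and $(z_{t+k},z_{t'+k})$ are $j_0$-close.
- (E2) For $c\in\mathcal C_j$, the number of $t$ with $\phi_c(z_t)>0$ is at most $\log n$ if $j\ge j_0$, and at most a constant $C_2$ if $j\ge\lfloor J/2\rfloor$.
- (E3) The graph $\mathcal G$ is a forest whose components have at most $\log n$ edges.

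On $\mathcal A$ every $\mathcal G_{j,l}$ is a forest, since it arises from $\mathcal G$ by splitting vertices.

**Lemma 4** *For a suitable $C_2$, $Q(\mathcal A)\to1$.*

*Proof.* Given $\theta$, any $i$ design points have joint density at most $2^i$. Put $N=N_{j_0}$. Then (E1) fails with probability at most
$$C(n^2/N_{j_2}+n/N+n^2/N^2)\to0.$$

The probability that some $\phi_c$ at level $j$ is positive at $i$ design points is at most $N_j(Cn/N_j)^i$. Apply this with $j=j_0$ and $i=\lfloor\log n\rfloor$. Apply it again with $j=\lfloor J/2\rfloor$ and a large fixed $i$, noting that this $N_j$ exceeds $n$ by a positive power of $n$. The supports are nested across levels, so (E2) follows.

For (E3), call edges $t,t'$ *tied* if $|t-t'|=k$. Suppose a component contains a tied pair. Take a shortest sequence $t_1,\dots,t_i$ of distinct edges such that consecutive edges share a vertex and $t_i=t_1+k$. By minimality, the shared vertices alternate sides and no other pair in the sequence is tied.

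The $i-1$ coincidences of cubes then involve disjoint pairs of times, except that the first and last pairs may share one time. Their probability is at most $(C/N)^{i-1}$. There are at most $2n^{i-1}$ choices of sequence and sides. Summing over $i\ge2$ gives $O(n/N)$.

Outside this event, the edges within a component use disjoint times. A cycle with $i$ such edges requires $i$ coincidences, so cycles have total probability at most $\sum_{i\ge2}(Cn/N)^i\to0$. A tree with $i$ such edges has at most $2\cdot4^i$ shapes and $n^i$ labellings, and it requires $i-1$ coincidences. The probability that one is present is at most $N(Cn/N)^i$. This tends to zero for $i=\lfloor\log n\rfloor$. ∎

For $\mathbf z\in\mathcal A$, define
$$\pi_{\mathbf z}(d\theta)=\prod_{t<n}\{1+F(z_t,z_{t+1})\}\,\pi(d\theta).$$
We compare it with the following centred Gaussian law $\pi^*_{\mathbf z}$ of the labels $A,B,D$. All variances are one.

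- For each link $e=(j,l)$, two labels at distance $i$ in $\mathcal G_{j,l}$ have covariance $\rho^i$.
- Along each diagonal string $\dots,D_{h-1}(z_t),D_h(z_{t+1}),\dots$, labels at distance $i$ have covariance $\tau^i$.
- All other covariances vanish.

**Lemma 5** *For $\mathbf z\in\mathcal A$, $\pi_{\mathbf z}$ is a probability measure. The moments of $(A,B,D)$ of total degree at most $K$ agree under $\pi_{\mathbf z}$ and $\pi^*_{\mathbf z}$.*

*Proof.* By (E1), distinct times read distinct relay labels. Integrate them along the strings $\mathbf R_0(z_t),\mathbf R_1(z_{t+1}),\dots,\mathbf R_k(z_{t+k})$. Strings cut by an end of the sample integrate to one. Each complete string leaves the factor
$$\sum_{\mathbf i}\ell_{\mathbf i}^kH_{\mathbf i}\{\mathbf R_0(z_t)\}H_{\mathbf i}\{\mathbf R_k(z_{t+k})\},$$
which is attached to edge $t$ of $\mathcal G$.

Take a polynomial of degree at most $K$ and a leaf of $\mathcal G$. The vector read at that leaf occurs in no other factor. Integrating it out replaces each $H_{\mathbf i}$ of that vector by $\rho^{|\mathbf i|}H_{\mathbf i}$ of the vector at the other end. The degree of the polynomial does not increase. Remove all edges in this way, and treat the strings of labels $D$ likewise. What remains is the product-$\mu$ expectation of a polynomial of degree at most $K$.

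Now replace $\mu$ by $N(0,1)$, and replace the edge factors by products of Gaussian Mehler kernels with correlation $\rho$, or $\tau$ for the labels $D$. This defines $\pi^*_{\mathbf z}$, and every step above gives the same result. The constant polynomial shows that $\pi_{\mathbf z}$ has mass one. ∎

**Lemma 6** *Let $\bar Q(d\theta,d\mathbf z)=\mathbf 1_{\mathcal A}(\mathbf z)\pi_{\mathbf z}(d\theta)\,d\mathbf z$. Then $\|Q-\bar Q\|_1\to0$.*

*Proof.* Labels in different cubes of $\mathcal C_{j_0}$ are independent. If $z$ and $z'$ lie in different such cubes, then $F(z,z')$ integrates to zero over the labels of either cube. A product of two values of $F$ therefore has mean zero whenever an argument that occurs once is alone in its cube. This gives
$$E\|F_1\|_2^2+E\|F_2\|_2^2\le C/N_{j_0},\qquad E\bar F^2\le C/N_{j_0}^2.$$

We have $d\bar Q/dQ=\mathbf 1_{\mathcal A}\prod_{t<n}(1+Y_t)$, where
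$$Y_t=\frac{F_1(z_t)+F_2(z_{t+1})-\bar F}{p_\theta(z_t,z_{t+1})},\qquad|Y_t|\le\tfrac12.$$
Under $Q$, $E(Y_t\mid\theta)=\bar F$ and $EY_t^2\le C/N_{j_0}$. The transition operator has norm at most $1/2$ on centred functions, so
$$\operatorname{Var}\Big(\sum_tY_t\,\Big|\,\theta\Big)\le CnE(Y_1^2\mid\theta).$$
Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$,
$$E\Big|\sum_t\log(1+Y_t)\Big|\le C\{n/N_{j_0}+(n/N_{j_0})^{1/2}\}\to0.$$
With Lemma 4, this shows that $d\bar Q/dQ\to1$ in $Q$-probability. By Lemma 5, $\bar Q$ has mass at most one. Hence
$$\|Q-\bar Q\|_1\le2E_Q(1-d\bar Q/dQ)_+\to0.\qquad ∎$$

It now suffices to compare the two response laws under $\pi_{\mathbf z}$ and to integrate over $\mathcal A$ with respect to Lebesgue measure.

**Replacement by Gaussian labels.** Both error vectors have covariance at least $c_1\mathbf I$ for a fixed $c_1>0$. Each thus contains an independent summand $\mathbf Z\sim N(0,c_1\mathbf I)$. Let $\mathbf T,\mathbf T'$ be random vectors independent of $\mathbf Z$ with equal moments through order $K$. Then
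$$\mathrm{TV}(\mathbf T+\mathbf Z,\mathbf T'+\mathbf Z)\le C(E\|\mathbf T\|^{K+1}+E\|\mathbf T'\|^{K+1}).\tag{A.2}$$
This follows by Taylor expansion of the Gaussian density. Its $(K+1)$th derivative in direction $\mathbf x$ has $L^1$ norm $C\|\mathbf x\|^{K+1}$ in every dimension.

Under both $\pi_{\mathbf z}$ and $\pi^*_{\mathbf z}$, the labels $A,B,D$ split into independent groups. These are the components of $\mathcal G$, including isolated vertices, the strings of labels $D$, and the remaining single labels $D$.

At most $Cn$ groups affect $(g(z_t))_{t\le n}$. By (E1)–(E3), each affects at most $C\log^2n$ coordinates. Its contribution to each coordinate has $L^{K+1}$ norm at most $Cn^{-s/d}$. By Lemma 5 and (A.2), replacing the groups one at a time costs at most
$$Cn(n^{-s/d}\log n)^{K+1}\to0$$
in total variation. We may therefore use $\pi^*_{\mathbf z}$.

**Comparison of covariances.** Given $\mathbf z$, the two response laws are now centred Gaussian, with covariances $\Sigma,\Sigma'\ge c_1\mathbf I$. Their symmetrized Kullback–Leibler divergence is at most $\|\Sigma-\Sigma'\|_F^2/(2c_1^2)$. Their total variation distance is thus at most $C\|\Sigma-\Sigma'\|_F$.

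Let $\mathbf S$ be the $n\times n$ matrix with ones on the first superdiagonal and zeros elsewhere. Let $\mathbf K_{uv}=\operatorname{Cov}\{U(z_u),V(z_v)\}$. Then $\Sigma-\Sigma'=\mathbf E+\mathbf E^T$, where
$$\mathbf E=2\mathbf K-\sum_{h\ge1}(\xi'_h-\xi_h)\mathbf S^h.$$
Let $\Phi_j=(\phi_c(z_u))_{u\le n,\,c\in\mathcal C_j}$, and let $\Omega_e$ be the cross-covariance matrix of $(A_{e,c})_c$ and $(B_{e,c})_c$. By (E1),
$$2\mathbf K=\frac\delta\rho\sum_{e=(j,l)}\operatorname{sg}(e)\Phi_j\Omega_e\Phi_l^T+\sum_{h=1}^{K'}b_h\mathbf S^h.$$

Write $\Omega_e=\Omega'_e+\Omega''_e$, separating graph distance one from distances at least three. Put
$$W_j(u,t)=\phi_{c_j(z_t)}(z_u)\mathbf 1\{u\ne t\}.$$
There are no multiple edges, so
$$\Phi_j\Omega'_e\Phi_l^T=\rho(\mathbf I+W_j)\mathbf S^k(\mathbf I+W_l)^T.$$
The row and column sums of the signs, together with (4.3), now give
$$\mathbf E=\delta(\mathbf E_1+\mathbf E_2+\mathbf E_3)-\sum_{h>K'}b_h\mathbf S^h,\tag{A.3}$$
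where
$$\mathbf E_1=W_{j_1}\mathbf S^k+\mathbf S^kW_{j_1}^T,\qquad\mathbf E_2=\sum_e\operatorname{sg}(e)W_j\mathbf S^kW_l^T,\qquad\mathbf E_3=\frac1\rho\sum_e\operatorname{sg}(e)\Phi_j\Omega''_e\Phi_l^T.$$
The last term of (A.3) has Frobenius norm $o(1)$ by (4.3). We claim that
$$\int_{\mathcal A}\|\mathbf E_i\|_F^2\,d\mathbf z\le Cn^3\log n/N_J\le Cr^{-2},\qquad i=1,2,3.\tag{A.4}$$

For $\mathbf E_1$, the integral is at most $Cn^2/N_{j_1}$, which suffices by (2.1).

The $(u,v)$ entry of $\mathbf E_2$ is $\sum_t\sum_e\operatorname{sg}(e)W_j(u,t)W_l(v,t+k)$. By (E1), at most one $t$ contributes, and then $t,t+k,u,v$ are distinct. The integral is therefore at most
$$Cn^3\sum_{e,e'}N_{\max(j,j')}^{-1}N_{\max(l,l')}^{-1}\le\frac{Cn^3}{N_J}\sum_{e,e'}2^{-d|j-j'|}\le\frac{Cn^3M}{N_J}.$$

For $\mathbf E_3$, every link has $\max(j,l)\ge\lfloor J/2\rfloor$. By (E2), the product of the maximal left and right degrees of $\mathcal G_{j,l}$ is at most $C\log n$. Bounding squared operator norms by products of maximal row and column sums also gives $\|\Phi_j\|^2\|\Phi_l\|^2\le C\log n$.

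Let $n_e$ be the number of three-edge paths from left to right in $\mathcal G_{j,l}$. Every longer path from left to right extends one of these, so
$$\|\Omega''_e\|_F^2\le n_e\rho^6\sum_{i\ge0}(C\rho^4\log n)^i\le2n_e\rho^6.$$
A path $t_1,t_2,t_3$ requires $c_l(z_{t_1+k})=c_l(z_{t_2+k})$ and $c_j(z_{t_2})=c_j(z_{t_3})$. On $\mathcal A$ these conditions concern different pairs of times, since otherwise $z_{t_2}$ would be $j_0$-close to $z_{t_2+k}$. Hence $\int_{\mathcal A}n_e\,d\mathbf z\le Cn^3/N_J$. By the Cauchy–Schwarz inequality over the links,
$$\int_{\mathcal A}\|\mathbf E_3\|_F^2\,d\mathbf z\le C(M\rho^2)^2n^3\log n/N_J.$$
Since $M\rho^2\le1$, (A.4) follows.

Combining these bounds, the total variation distance in (iii) is at most
$$C\delta/r+o(1)\le Ca^2+o(1),$$
with $C$ independent of $a$. A sufficiently small $a$ completes the proof. ∎

### A.3 Proof of Theorem 3

For two points of $\Theta$, put $x_h=\xi_h-\xi'_h=x_{-h}$. The Yule–Walker matrices are uniformly positive definite on $\Theta$. Hence
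$$\|\boldsymbol\gamma-\boldsymbol\gamma'\|+|\sigma^2-\sigma'^2|\le C\max_{0\le h\le q}|x_h|.\tag{A.5}$$

**Lemma 7** *Let $q$ be even and $\kappa,\omega\in(0,1]$. Suppose that $|x_0|\le\kappa\omega^2$ and $|x_h|\le\kappa\omega^h$ for $1\le h\le3q$. Then*
$$|\gamma_q-\gamma'_q|\le C\kappa\omega^2,$$
*where $C$ depends only on $q$ and $C_0$.*

*Proof.* Write $\gamma(\zeta)=\prod_{i=1}^q(1-\lambda_i\zeta)$ with $1>|\lambda_1|\ge\cdots\ge|\lambda_q|$, and similarly for $\gamma'$. Put
$$\lambda=\min\{|\lambda_{q/2}|,\ |\lambda'_{q/2}|,\ 1/(2q)\}.$$
For at least one of the two polynomials, the coefficients of index at least $q/2$ are $O(\lambda)$. By (A.5), they are $O(\lambda+\omega)$ for both. The same bound holds for the Fourier coefficients $\psi_i,\psi'_i$, $|i|\ge q/2$, of $\psi=|\gamma|^2/\sigma^2$ and $\psi'=|\gamma'|^2/\sigma'^2$.

Because $q$ is even, two integers with sum at least $q-1$ cannot both be smaller than $q/2$. Therefore
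$$(\psi\psi')_i=O(\lambda+\omega)\qquad\text{for }i\ge q-1.$$
The identity $\psi'-\psi=(1/\psi-1/\psi')\psi\psi'$ now gives
$$|\psi'_q-\psi_q|=\Big|\sum_{h=-q}^{3q}x_h(\psi\psi')_{q-h}\Big|\le C\{(\lambda+\omega)|x_1|+\kappa\omega^2\}.$$
Since $\gamma_q=-\sigma^2\psi_q$ and $\psi'_q=O(\lambda+\omega)$, another use of (A.5) yields
$$|\gamma_q-\gamma'_q|\le C(\lambda|x_1|+\kappa\omega^2).\tag{A.6}$$
This proves the lemma if $\lambda\le\omega$.

Suppose that $\lambda>\omega$. Factor $\gamma\gamma'=\Gamma_+\Gamma_-$, where $\Gamma_+$ contains the $b$ inverse roots of modulus at least $\lambda$. Then $b\ge q$, and $\Gamma_-$ contains the other $b'=2q-b\le q$.

Let $\mathsf B$ be the backshift operator and put $u_h=\Gamma_-(\mathsf B)x_h$. The Yule–Walker recursions give $\Gamma_+(\mathsf B)u_h=0$ for $h>q$. Thus $v_h=\lambda^{-h}u_h$ satisfies
$$\prod_{\tilde\lambda}(\lambda/\tilde\lambda-\mathsf B)\,v_h=0,\qquad h>b,$$
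where the product runs over the inverse roots in $\Gamma_+$. Each ratio has modulus at most one. The recursion therefore expresses $v_{h-b}$ through the next $b$ values with bounded coefficients. Running it backwards gives
$$|v_1|\le C\max_{b'+2\le h\le2q+1}|v_h|\le C\max_{b'+2\le h\le2q+1}\ \sum_{i=0}^{b'}\kappa(\omega/\lambda)^{h-i}\le C\kappa(\omega/\lambda)^2.$$
Hence $|u_1|\le C\kappa\omega^2/\lambda$.

Let $\Gamma_{-,2}$ be the quadratic coefficient of $\Gamma_-$. Since $x_{-1}=x_1$,
$$u_1=(1+\Gamma_{-,2})x_1+O(\kappa\omega^2),\qquad|\Gamma_{-,2}|\le\binom q2\lambda^2\le\frac18.$$
It follows that $\lambda|x_1|\le C\kappa\omega^2$, and (A.6) completes the proof. ∎

*Upper bounds.* Theorem 1 gives the upper bound in (i). It also shows that the criterion (2.5) is $O_p(1)$ at the true parameter, and hence at the minimizer. The true and fitted autocovariances therefore differ by $O_p(r_{n,2})$ at lag zero, and by $O_p(r_{n,h})$ at lags $1\le h\le3q$.

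By (A.5), $\widehat{\boldsymbol\gamma}-\boldsymbol\gamma=O_p(r_{n,1})$. For even $q$, apply Lemma 7 with $\omega=\omega_n$ and $\kappa=O_p\{(n^3\log n)^{-s/(2s+d)}\}$. This gives $\widehat\gamma_q-\gamma_q=O_p(r_{n,2})$. The first assertion of (iii) follows.

*Lower bounds.* Take $\boldsymbol\beta=0$, and let the $\mathbf X_t$ be i.i.d. uniform on $\{-1,1\}^p$, independently of everything else. In Theorem 2 take $\sigma^2=1$. Use $\gamma(\zeta)=1$ if $q_0=0$, and $\gamma(\zeta)=1-\zeta^{q_0}/2$ otherwise.

A transition density in $[1/2,3/2]$ with uniform marginal gives mixing coefficients at most $2^{-h}$. Both priors are therefore supported on $\mathcal P$ for large $n$, provided that $2q_0+k\le q$. Make the following choices.

| Parameter | $q_0$ | Perturbed lag |
|---|---|---|
| $\xi_k$, $1\le k\le q$ | $0$ | $k$ |
| $\boldsymbol\gamma$ | $0$ | $1$ |
| $\gamma_q$, $q$ odd | $(q-1)/2$ | $1$ |
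| $\gamma_q$, $q$ even | $(q-2)/2$ | $2$ |

In each case the parameter is constant under each prior, and its two values differ by at least $c_*$ times the asserted rate. With $\epsilon=1/4$, every estimator errs by at least half this difference with probability at least $3/8$ under one of the priors. This proves the lower bounds in (i) and (ii).

In the last two cases, the first prior has $\gamma_q=0$. If $a_n=o(r_n^*)$, the second has $\gamma_q\ge a_n$ for large $n$. Every test then has total error at least $1-\epsilon$. Since $\epsilon$ is arbitrary, (iii) follows. ∎
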